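# Finding any reachable peak is PSPACE-hard on valued constraint graphs of pathwidth three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaznatcheev and Volgering built Boolean valued constraint satisfaction problems (VCSPs) of pathwidth three on which every ascent from a designated initial assignment is exponentially long. The end of that ascent, however, is known in advance. We ask whether this is typical: can a non-local algorithm always find some peak that local search could have reached? We show that it cannot unless P = PSPACE. For any circuit, we construct a Boolean VCSP of pathwidth at most three in which all ascents from a designated assignment iterate the circuit exponentially many times and end at the same peak. Finding a reachable peak is therefore PSPACE-hard whatever the pivot rule, although a global peak can be found in polynomial time. On treewidth three we can also make the ascent unique and the number of variables linear. Consequently, the run of any pivot rule given by a circuit, on any landscape, is a projection of the only ascent from a designated assignment of a treewidth three VCSP. Both constructions use constraints of arity at most four, weights written in binary, and two variables of unbounded degree.

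## 1 Introduction

A *fitness landscape* consists of a function $f:\{0,1\}^V\to\mathbb Z$ together with the rule that assignments are adjacent when they differ in one variable. A flip of a variable is *improving* if it raises $f$, and a *peak* is an assignment without improving flips. An *ascent* is a sequence of improving flips that ends at a peak. Strict local search follows an ascent, with a pivot rule to choose between improving flips.

When every ascent is long, one might hope to skip the walk and compute its destination by other means. This matters when the ascent is the object of interest, as in models of adaptation or best-response dynamics. There, an optimum that the process never visits is not an answer.

**Definition 1 (Reachable peak).** Given a landscape and an initial assignment $x^0$, the *reachable peak problem* asks for the last assignment of any one ascent from $x^0$.

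The solver may choose the ascent and need not exhibit it. Hardness of this problem thus implies hardness of predicting every pivot rule.

### 1.1 Fitness landscapes from valued constraints

A Boolean VCSP presents $f$ as a sum of *constraints*. Each constraint is a table of integers that depends on a set of variables, its *scope*, whose size is its *arity*. Expanding the tables into monomials gives the polynomial form used in [1] without enlarging any scope.

A *tree decomposition* arranges sets of variables, called *bins*, in a tree. Every scope must lie in a bin, and the bins containing any one variable must be connected. The *treewidth* is the least possible size of the largest bin, minus one. The *pathwidth* is defined in the same way, with the tree required to be a path.

We write $\bot$ for a *forbidden* table entry. It stands for $-M$, where $M$ exceeds twice the sum of the absolute values of all the other entries. An assignment is *allowed* if it uses no forbidden entry. An ascent that starts at an allowed assignment visits only allowed assignments.

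### 1.2 Strict local search and the ends of ascents

Three questions organize the earlier work.

First, how long are ascents? On trees they have at most quadratic length [2]. On pathwidth two, the steepest ascent can be exponential [3]. All ascents can be exponential for Max-Cut of degree four [4, 5] and, by the controlled doubling construction of Kaznatcheev and Volgering, on pathwidth three [1]. Heimann, Hoang and Hougardy have since obtained unique exponential ascents on paths with five-valued variables [6], and with Boolean variables that each occur in two ternary constraints [7]. Cohen et al. [8] tabulate the known bounds by graph parameter. All of these lower bounds come with an explicit description of where the ascent ends.

Second, how hard is it to find some peak? In general this is PLS-complete [9, 10]. On bounded treewidth, dynamic programming finds even a global peak in polynomial time [11].

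Third, how hard is it to find a reachable peak? Tight PLS-reductions show PSPACE-hardness for general Max-Cut [10], and Monien and Tscheuschner proved it for degree four [4]. Such reductions cannot reach bounded treewidth unless FP = PLS. Wrochna [12] proved PSPACE-hardness of reconfiguration problems on graphs of some constant bandwidth, but there the moves are reversible and no fitness has to rise. To our knowledge, the third question has not been asked for the narrow constraint graphs of [1].

### 1.3 Our contribution

We show that pathwidth three suffices not only to make all ascents long, but to make them carry out any polynomial-space computation.

In Section 2 we recast controlled doubling as an engine that turns a pair of variables through exponentially many revolutions. In Section 3 we attach a shift register to this pair without raising the pathwidth. In Section 4 we prove that all ascents then iterate a given circuit (Theorem 8), so the reachable peak problem is PSPACE-hard (Corollary 9). In Section 5 we give a second construction, of treewidth three, with a unique ascent and linearly many variables (Theorem 11). It reproduces the run of any pivot rule given by a circuit, and gives an exponential lower bound under the Exponential Time Hypothesis (Corollary 12). Both constructions have arity at most four and unbounded degree.

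Powering a simulation with an exponential clock is an idea that Orponen [13] used for Hopfield networks of unrestricted width. The difficulty here is that only three bits separate the two sides of any cut in the decomposition. We let two clock variables feel a weighted sum of all the stored bits, and read its sign from the direction in which the clock moves.

## 2 Controlled doubling as an engine

Our engine $\mathcal E_m$ follows the plan of [1]: each gadget calls the next one twice and waits for it to finish. We use a variant with forbidden entries, so that its behaviour is unaffected by what we attach to it.

The variables are $p_k,q_k$ for $0\le k\le m$ and $s_k,t_k$ for $1\le k\le m$. Within gadget $k\ge1$, write $p,q,s,t$ for the variables with index $k$, and $p',q'$ for $p_{k-1},q_{k-1}$. Put
$$e=[p\ne t],\qquad u=[p\ne q],\qquad v=[s\ne t].$$
Gadget $k$ has three constraints that forbid, respectively:

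- $u=0$, unless $e=q'=0$, with scope $\{p,q,t,q'\}$;
- $v=1$, unless $e=q'=1$, with scope $\{p,s,t,q'\}$;
- $(e,p',q')\in\{101,010\}$, with scope $\{p,t,p',q'\}$.

We also forbid $p_m=0$. Let $T_k=6\cdot2^k-5$, so that $T_0=1$ and $T_k=2T_{k-1}+5$. The remaining constraints add up to $E=-\sum_{k=0}^mR_k$, where $R_0=[p_0\ne q_0]$ and
$$R_k=u+2e-v+(T_{k-1}+1)(2e+p'-2ep').$$

| stage | $e\,u\,v$ | $p'q'$ | $R_k$ | next flip |
|---|---|---|---|---|
| 0 | 000 | 00 | $0$ | $p$ |
| 1 | 110 | 00 | $2T_{k-1}+5$ | $p'$ |
| 2 | 110 | 10 | $T_{k-1}+4$ | $q'$ |
| 3 | 110 | 11 | $T_{k-1}+4$ | $s$ |
| 4 | 111 | 11 | $T_{k-1}+3$ | $t$ |
| 5 | 010 | 11 | $T_{k-1}+2$ | $p'$ |
| 6 | 010 | 01 | $1$ | $q'$ |
| 7 | 010 | 00 | $1$ | $q$ |

*Table 1: The stages of gadget $k$. A stage and the value of $q$ determine all six variables.*

**Lemma 2.** The patterns allowed by gadget $k$ are those in Table 1. A single flip joins two of them only if their stages are cyclically consecutive, and it is then the flip listed.

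*Proof.* If $u=0$, the three constraints force stage 0. If $u=1$, there are six allowed triples $(e,p',q')$, and $v$ is free only for the triple $111$. These give stages 1 to 7.

Flipping $p$ toggles $e$ and $u$, and flipping $t$ toggles $e$ and $v$. Flipping $q$, $s$, $p'$ or $q'$ toggles only $u$, $v$, $p'$ or $q'$, respectively. Comparing the rows gives the second claim. ∎

**Proposition 3.**

1. The allowed assignments of $\mathcal E_m$ form an induced path with $T_m$ steps. It starts where $p_m=1$ and all other variables are 0, and $E$ rises by exactly 1 at each step.
2. Along this path, $p_0q_0$ makes $2^{m-1}$ revolutions $00\to10\to11\to01\to00$. Whenever $p_0\ne q_0$, the previous step flipped $p_0$ and the next step flips $q_0$.
3. $\mathcal E_m$ has a path decomposition of width three whose last bin contains $p_0$ and $q_0$.

*Proof.* Fix $p_k$ and $q_k$, and consider gadgets $1,\dots,k$. If $p_k=q_k$, they are all at stage 0, so they have exactly one allowed assignment. We claim that if $p_k\ne q_k$, their allowed assignments form an induced path on $T_k$ vertices, running from stage 1 to stage 7. For $k=0$ this path is a single vertex.

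For $k\ge1$, stages 1, 3, 4, 5 and 7 have $p'=q'$ and contribute one assignment each. By induction, stages 2 and 6 each contribute a path on $T_{k-1}$ vertices. If $k\ge2$, Lemma 2 for gadget $k-1$ shows that $p'$ can flip only at the first vertex of such a path, and $q'$ only at the last. Lemma 2 for gadget $k$ then joins the pieces in order, which proves the claim. The final flip of $q_m$ adds one more vertex.

A forward flip of $s_k$, $t_k$ or $q_k$ lowers $R_k$ by 1 and changes no other term. A forward flip of $p_{k-1}$ lowers $R_k$ by $T_{k-1}+1$ and raises $R_{k-1}$ by $T_{k-1}$. This proves (1).

Gadget $k$ runs through stages 1 to 7 exactly $2^{m-k}$ times, which gives (2). For (3), use the three scopes of each gadget as bins, in the order listed, for $k=m,\dots,1$. Every term of $E$ lies in one of these bins. ∎

## 3 Pathwidth three construction

A *threshold recurrence* consists of integers $w_1,\dots,w_n,\theta$ and initial bits $z_{-n},\dots,z_{-1}$. It defines
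$$z_t=\Big[\sum_{i=1}^nw_iz_{t-i}\ge\theta\Big]\qquad(t\ge0).$$
We build a VCSP $\mathcal C^{\rm SR}$ that computes one term per revolution.

Start from $\mathcal E_m$ and call $a=p_0$, $b=q_0$ the *clock*. The values $ab=00,10,11,01$ are *phases* $0,1,2,3$. Add a *flag* $(g,g')$ and *cells* $(x_i,x'_i)$ for $0\le i\le2n$. Even cells are *open* in phase 0 and odd cells are open in phase 2. A cell *holds* a bit if both its variables equal that bit.

Put $B=3n+3$ and
$$\Lambda=(B+1)\Big(2\sum_{i=1}^nw_ix_{2i}-2\theta+1\Big).$$
Then $|\Lambda|>B$ always, and $\Lambda>0$ exactly when $\sum_iw_ix_{2i}\ge\theta$. Choose an integer $K>B+2\max|\Lambda|$. The constraints are as follows.

- **Engine:** the constraints of $\mathcal E_m$, with $E$ multiplied by $2K$.
- **Locks**, on $\{a,b,x_i,x_i'\}$: the value is 0 if $x_i=x'_i$. Otherwise it is $-1$ when cell $i$ is open, and $\bot$ when it is not.
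- **Links**, on $\{a,b,x'_{i-1},x_i\}$ for $i\ge1$: the value is 0 if $x'_{i-1}=x_i$. Otherwise it is $-2$ when cell $i$ is open, $\bot$ in the following phase, and 0 in the other two phases.
- **Sum:** the term $-(a+ab)\Lambda$, which equals $0,-\Lambda,-2\Lambda,0$ in phases $0,1,2,3$.
- **Flag and switch**, on $\{a,b,g,g'\}$ and $\{a,b,g,x_0\}$, as given in Table 2.

| constraint | values | phase 0 | phase 1 | phase 2 | phase 3 |
|---|---|---|---|---|---|
| flag | $gg'=00$ | $0$ | $-2$ | $\bot$ | $0$ |
| flag | $gg'=10$ | $\bot$ | $-1$ | $\bot$ | $\bot$ |
| flag | $gg'=11$ | $0$ | $0$ | $-1$ | $\bot$ |
| flag | $gg'=01$ | $\bot$ | $\bot$ | $0$ | $-1$ |
| switch | $gx_0=00$ | $0$ | $0$ | $0$ | $0$ |
| switch | $gx_0=01$ | $-2$ | $\bot$ | $0$ | $0$ |
| switch | $gx_0=10$ | $2K-2$ | $0$ | $-2K$ | $0$ |
| switch | $gx_0=11$ | $2K$ | $K$ | $0$ | $0$ |

*Table 2: The flag and switch constraints.*

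In the initial assignment, the engine is at its start, the flag is $00$, and cell 0 holds 0. For $1\le i\le n$, cells $2i-1$ and $2i$ hold $z_{-i}$. This assignment is allowed.

The row $gx_0=10$ cancels the push of the engine across phases 0, 1 and 2. The sum alone then decides whether the clock advances or takes one step back, and cell 0 records which of these happened.

**Proposition 4.** $\mathcal C^{\rm SR}$ has pathwidth at most three.

*Proof.* After the bins of Proposition 3, add a bin $\{a,b,\alpha,\beta\}$ for each consecutive pair $\alpha,\beta$ in the list $g',g,x_0,x'_0,x_1,x'_1,\dots,x_{2n},x'_{2n}$. The sum term splits into constraints with scopes inside $\{a,b,x_{2i}\}$. ∎

## 4 All ascents compute

**Lemma 5.** Consider a clock flip between two allowed assignments.

1. If $gx_0=10$, then the flip is between phases 0 and 1 or between phases 1 and 2. Advancing is improving exactly when $\Lambda<0$, and retreating is improving exactly when $\Lambda>0$.
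2. Otherwise, the flip is improving exactly when it advances the phase.

*Proof.* The locks, the links, the flag and the summands $-2$ of the switch total between $-B$ and $0$ on every allowed assignment. So they change by at most $B$. The sum term changes by at most $2|\Lambda|$.

It remains to consider the engine and the multiples of $K$ in the switch. Phase 3 forces $g=0$.

- If $g=0$, they gain $2K$ when the clock advances.
- If $gx_0=11$, they gain $K$.
- If $gx_0=10$, they gain 0.

In the first two cases the choice of $K$ decides the sign. In the third, advancing changes the sum term by $-\Lambda$, and $|\Lambda|>B$. ∎

**Proposition 6.** Let $T=2^{m-1}$. All ascents of $\mathcal C^{\rm SR}$ from the initial assignment have the same length, which is at least $T$, and end at the same peak. At this peak, cell $2i$ holds $z_{T-i}$ for $1\le i\le n$.

*Proof.* We first describe the flips outside the clock and the flag.

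An allowed flip of an engine variable other than $a,b$ changes only $2KE$. So it is improving exactly when it is the next step on the engine's path. By Proposition 3, such steps occur only in phases 0 and 2.

A cell that is not open cannot change, because of its lock. Suppose cell $i$ is open, and call $x'_{i-1}$ its *source*; the source of cell 0 is $g$. The source cannot flip in this phase. The link to cell $i+1$ has value 0, and the sum term does not depend on cell $i$ in this phase. For cell 0, the switch acts in phase 0 as a link to $g$, plus a term independent of $x_0$.

So an open cell that agrees with its source has no improving flip. One that disagrees first flips $x_i$, gaining $2-1$, and then flips $x'_i$, gaining 1. It has no other improving flips. Call this *updating* the cell. Updates and engine steps within a phase do not affect one another.

*Inductive hypothesis.* Revolution $t$ begins in phase 0 with flag $00$, with $x_i=x_i'$ in every cell, and with cell $2i-1$ holding $z_{t-i}$ for $1\le i\le n$. This is true for $t=0$.

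*Phase 0.* The flag cannot change, and by Lemma 5 the clock does not retreat. Advancing is forbidden until the engine has made its steps for this phase and all even cells are updated. After that, advancing is the only improving flip. Now cell 0 holds 0 and cell $2i$ holds $z_{t-i}$, so $\Lambda>0$ exactly when $z_t=1$.

*Phase 1.* With flag $00$, advancing is forbidden and retreating is not improving. With flag $10$, both are forbidden. So the ascent moves the flag through $00\to10\to11$, gaining 1 each time. Now $gx_0=10$, and Lemma 5 leaves exactly one improving flip.

- If $z_t=0$, the clock advances to phase 2.
- If $z_t=1$, the clock retreats to phase 0. The flag cannot change there, and it forbids a further retreat. The next step of the engine is the clock flip just undone, and this is not improving while $x_0=0$. Only cell 0 disagrees with its source, so it is updated to 1, with the lock holding the clock still in between. Now $gx_0=11$, and the only improving flips advance the clock to phase 1 and then to phase 2.

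Either way, the ascent enters phase 2 with flag $11$ and with cell 0 holding $z_t$.

*Phase 2.* The even cells are fixed, so $\Lambda$ is fixed. By Lemma 5 a retreat is not improving, since $gx_0=10$ occurs only when $\Lambda<0$. The improving flips are the engine's steps, the updates of the odd cells, and the flip of the flag to $01$. Advancing is forbidden until all of these are done, and is then the only improving flip. Cell $2i-1$ now holds $z_{t+1-i}$.

*Phase 3.* The flag moves to $00$ and then the clock advances. This restores the hypothesis for $t+1$.

After $T$ revolutions the engine takes its last steps and the even cells are updated. No improving flip then remains. The flips made during each visit to a phase were determined up to their order, so all ascents have the same length and the same end. ∎

Threshold recurrences are studied as neuronal recurrence equations [14]. We claim no novelty for the fact that they can simulate networks. Appendix A proves the form that we need.

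**Lemma 7.** Given a circuit $G:\{0,1\}^d\to\{0,1\}^d$, an input $y$, and $\ell$ in unary, we can compute in polynomial time a threshold recurrence, a power of two $T\ge2^\ell$, and lags $i_1,\dots,i_d\le n$ such that
$$(z_{T-i_1},\dots,z_{T-i_d})=G^{2^\ell}(y).$$

**Theorem 8.** Given $G$, $y$ and $\ell$ as in Lemma 7, we can compute in polynomial time a Boolean VCSP of arity at most four and pathwidth at most three, an initial assignment, and $d$ output variables with the following property. All ascents from the initial assignment have the same length, at least $2^\ell$, and end at the same peak. At that peak the output variables read $G^{2^\ell}(y)$.

*Proof.* Apply Propositions 4 and 6 to the recurrence of Lemma 7, with $2^{m-1}=T$. All table entries have polynomially many bits. ∎

**Corollary 9.** For Boolean VCSPs of pathwidth at most three and arity at most four, the reachable peak problem is PSPACE-hard. It is PSPACE-complete to decide whether a given variable equals 1 at the end of some ascent from a given assignment. The same is true with "every ascent" in place of "some ascent".

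*Proof.* Take a polynomial-space Turing machine that always halts. Encode its configurations in $d$ bits, one of which marks acceptance. Let $G$ perform one step and fix halting configurations. Apply Theorem 8 with $y$ the starting configuration and $\ell=d$. One output variable of the unique reachable peak then tells whether the machine accepts.

For membership, guess an ascent one flip at a time, and use NPSPACE = PSPACE and closure under complement. ∎

## 5 A single ascent on treewidth three

In $\mathcal C^{\rm SR}$ many cells update at once, and the data circulate through the register. If the decomposition may branch, we can keep the data in place and make the ascent unique, as it is in [1].

A *station machine* has bits $x_1,\dots,x_J$, integer weights $w_i$, and integer thresholds $\theta_i^1,\theta_i^0$. Write $L=\sum_iw_ix_i$ for the current weighted sum. A *$\tau$-sweep* visits stations $i=1,\dots,J$ in order, and sets $x_i:=\tau$ whenever $L\ge\theta_i^\tau$. A *round* is a 1-sweep followed by a 0-sweep. Appendix B proves the following.

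**Lemma 10.** Given a circuit $G:\{0,1\}^d\to\{0,1\}^d$ with $s$ gates of fan-in at most two, we can compute in polynomial time a station machine with $O(s+d)$ stations, numbers of $O(s+d)$ bits, and $d$ designated bits. If the designated bits read $y$ and all others are 0, then after one round they read $G(y)$ and all others are 0. No designated bit changes twice in a round.

**Theorem 11.** Given such a circuit $G$, an input $y$, and $\ell$ in unary, we can compute in polynomial time a Boolean VCSP of arity at most four and treewidth at most three. It has $O(s+d+\ell)$ variables and constraints, an initial assignment, and $d$ output variables. There is exactly one ascent from the initial assignment. Along it, the output variables read $y,G(y),\dots,G^{2^\ell}(y)$ in turn, and pass from each value to the next by flipping once each bit in which the two differ.

*Proof.* We simulate $2^\ell$ rounds of the machine of Lemma 10.

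*Variables.* Take two *hub* variables $a,b$, which are now separate from the engine. Take a line $c_0,\dots,c_N$ with $N=7J+2$, and two more variables $c'_0$ and $r$. Attach $\mathcal E_{\ell+1}$ by identifying $p_0=c_1$ and $q_0=1-r$. Each bit $x_i$ has two copies $x_i^a$ and $x_i^b$, with weighted sums $L^a$ and $L^b$. Each copy $x$ has a lock variable $x'$. The outputs are the $a$-copies of the designated bits.

Position $j\in\{1,\dots,N\}$ carries a *cursor* if $c_{j-1}\ne c_j$, and we then write $\tau=c_{j-1}$. After position 1, each station owns seven consecutive positions S1–S7. In the last station, S7 is replaced by the two positions $N-1$ and $N$.

*Constraints.* Put $\eta_i^\tau=2\theta_i^\tau-1$. Choose an integer
$$\Delta>2\sum_i|w_i|+\max_{i,\tau}|\eta^\tau_i|+1,$$
and let $\Gamma=11\Delta$.

1. Include the engine with $E$ multiplied by $2N\Gamma$, and the term $2aL^a-2bL^b$.
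2. A position without a cursor contributes 0. A cursor at position $j$ contributes its entry in Table 3, plus $(j-N-1)\Gamma$ if $j\ge2$.
3. If $c_0\ne c'_0$, the value is $-1$ when $ab=11$, and $\bot$ otherwise.
4. It is forbidden for $r$ to differ from both $c_0$ and $c_1$. The pattern $c_0=r\ne c_1$ is forbidden when $a=1$.
5. The copy $x_i^a$ sits at S4 of station $i$ and is *active* when $a=1$. The copy $x_i^b$ sits at S5 and is active when $b=0$. Let $x$ be a copy at position $j$. If $x\ne x'$, the value is $-1$ when $x$ is active and $x=c_{j-1}$, and $\bot$ otherwise.
6. If there is no cursor at its position $j$, the copy $x$ contributes $-\Delta[x=c_{j-1}]$. If there is a cursor and $x=\tau$, it contributes $2\Delta$ when active and $3\Delta$ when inactive. If there is a cursor and $x\ne\tau$, it contributes $\Delta$ when it is an active $a$-copy, and 0 otherwise.

| position | $ab=00$ | $ab=10$ | $ab=11$ | $ab=01$ |
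|---|---|---|---|---|
| $1$ | $4\Delta$ | $3\Delta$ | $\Delta$ | $\bot$ |
| S1 | $0$ | $\bot$ | $\bot$ | $\bot$ |
| S2 | $0$ | $-\eta$ | $\bot$ | $\eta$ |
| S3 | $\bot$ | $0$ | $\bot$ | $0$ |
| S4 | $0$ | $0$ | $\bot$ | $\eta$ |
| S5 | $0$ | $\bot$ | $\bot$ | $\eta$ |
| S6 | $\bot$ | $\bot$ | $\bot$ | $0$ |
| S7 | $\Delta$ | $\bot$ | $\bot$ | $0$ |
| $N-1$ | $\bot$ | $0$ | $\Delta$ | $0$ |
| $N$ | $\bot$ | $0$ | $\bot$ | $\bot$ |

*Table 3: Cursor values. In station $i$, $\eta$ stands for $\eta_i^\tau$.*

Initially $ab=00$, $c_0=c'_0=r=1$ and $c_1=\dots=c_N=0$. The engine is at its start. Every copy and its lock variable equal the corresponding initial bit of the machine.

*Treewidth.* Arrange the bins $\{a,b,c_{j-1},c_j\}$ in a path. Attach $\{a,b,c_0,c'_0\}$ and $\{a,c_0,r,c_1\}$ to the first of them, and attach the last bin of the engine to $\{a,c_0,r,c_1\}$. For a copy $x=x^h_i$ at position $j$, where $h\in\{a,b\}$, attach $\{h,c_{j-1},c_j,x\}$ to bin $j$. Attach $\{h,c_{j-1},x,x'\}$ to that bin in turn. This is a tree decomposition of width three.

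*Flips that move cursors.* Cursors will never be at adjacent positions. A flip of $c_j$ with $j\ge2$ changes the entries of Table 3 by at most $2\Delta$, and the terms in (6) by at most $8\Delta$. Since $\Gamma>10\Delta$, such a flip, when allowed, is improving exactly when it advances a cursor or removes one from position $N$. In particular, creating cursors is not improving.

Flips of engine variables, including $c_1$ and $r$, change the other terms by less than $2N\Gamma$. So, when allowed, they are improving exactly when they go forward on the engine's path.

*Flips of copies.* Suppose $x=x'$. Flipping $x'$ is forbidden or loses 1. By (5), $x$ can flip only when it is active, and only to the value $c_{j-1}$. By (6) and the choice of $\Delta$, this flip is improving exactly when a cursor is at the position of $x$. Afterwards, flipping $x'$ gains 1, and until that happens the hub cannot make $x$ inactive. Call these two flips *writing* $x$.

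*Flips of the hub.* Whenever a hub flip changes the multiples of $\Delta$, that change decides its sign.

We now follow the ascent. At every point below, the flip described is the only improving one.

*Launch.* There is a cursor at position 1, the hub is $00$, and $c_0=r\ne c_1$. Table 3 and (4) fix the hub. The engine runs until it flips $c_1$, which moves the cursor to S1 of the first station. The next step of the engine would flip $r$. This is forbidden by (4) until $c_0$ flips, and by (3) $c_0$ can flip only when $ab=11$.

*A station.* The cursor arrives at S1 with hub $00$ and $L^a=L^b=L$, and advances to S2. It cannot go further with hub $00$. Raising $a$ gains $2L-\eta$ and raising $b$ gains $\eta-2L$. As $\eta$ is odd, exactly one of these is positive.

- Suppose $L<\theta_i^\tau$. The hub becomes $01$, and the cursor advances to S6. Both copies of $x_i$ stay inactive. At S2, S4 and S5, lowering $b$ gains at most $2L-\eta<0$.
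- Suppose $L\ge\theta_i^\tau$. The hub becomes $10$ and the cursor advances to S4, where it must wait.
  - If $x^a_i\ne\tau$, lowering $a$ loses $\Delta$ in (6), so $x_i^a$ is written first. Then lowering $a$ gains $\Delta$ in (6), and the hub becomes $00$.
  - The sum $L^b$ has not changed, so raising $b$ gains $\eta-2L<0$. The cursor advances to S5, where it must wait.
  - If $x_i^b\ne\tau$, raising $b$ still gains $\eta-2L<0$, so $x_i^b$ is written first. Then raising $b$ gains $\Delta$ in (6), the hub becomes $01$, and the cursor advances to S6.

In both cases the two copies now hold the value that the machine gives to $x_i$. Unless this is the last station, the cursor advances to S7, the hub returns to $00$, and the cursor enters the next station.

*Return.* After the last station the cursor reaches position $N-1$, and the hub moves from $01$ to $11$. Now $c_0$ flips, gaining $\Delta-1$ and creating a cursor at position 1. Then $c'_0$ flips.

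Lowering $b$ would have lost $\Delta$ in Table 3 before the flip of $c_0$, and was forbidden between the two flips. It now gains $2\Delta-\Delta$, so the hub becomes $10$. The old cursor forbids $00$, so it first advances to position $N$ and leaves the line. Then the hub becomes $00$.

Since $a=0$, the engine can flip $r$. This restores the conditions of the launch, with $\tau$ reversed.

Each revolution of the engine thus performs a 1-sweep and then a 0-sweep. After $2^\ell$ revolutions the engine reaches the end of its path, and the assignment is a peak. Lemma 10 gives the claim about the outputs. ∎

**Corollary 12.**

1. Let a circuit $G$ implement a pivot rule on a landscape with $d$ variables, and let $G$ fix the peaks. The ascent that $G$ follows from $y$ is the projection, with repetitions deleted, of the only ascent from a designated assignment of a treewidth three VCSP. The number of variables of this VCSP is linear in $d$ and the size of $G$.
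2. Assume the Exponential Time Hypothesis. Then the reachable peak problem for Boolean VCSPs of treewidth three and arity four on $n$ variables cannot be solved in time $2^{o(n)}$ times a polynomial in the input length. This holds even when the ascent is unique.

*Proof.* For (1), take $\ell=d$ in Theorem 11. This suffices because an ascent never repeats an assignment.

For (2), take a 3-CNF formula with $d$ variables and $k$ clauses. Let $G$ fix satisfying assignments and add 1 modulo $2^d$ to all others. This circuit has $O(d+k)$ gates, and $G^{2^d}(0)$ satisfies the formula if any assignment does. By the sparsification lemma [15], the hypothesis excludes deciding satisfiability in time $2^{o(d+k)}$. ∎

## 6 Discussion

Kaznatcheev and Volgering showed that on pathwidth three, dynamic programming can find a peak exponentially faster than any strict local search. We have shown that this advantage depends on being free to return a different peak. Unless P = PSPACE, no polynomial-time algorithm can be guaranteed to find one that local search could reach.

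Corollary 12 also limits what sparsity can exclude. Some long ascents, such as the path of Horn, Goldberg and Deb [16], come from landscapes that have only dense representations [17]. Once auxiliary variables are permitted, every ascent with an efficiently computable successor appears on treewidth three.

Our constructions use arity four and unbounded degree, whereas controlled doubling has arity three and bounded degree. We do not know whether Theorem 8 survives either restriction, or whether its ascent can be made unique at pathwidth three.

On trees the reachable peak problem is solvable in polynomial time, because all ascents are short [2]. Treewidth two remains open. Kaznatcheev and Volgering conjecture that a polynomially long ascent always exists there, and we have not settled this. If they are right, such an ascent certifies a reachable peak. The width in Corollary 9 is then optimal unless NP = PSPACE.

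## A Programming a threshold recurrence

*Proof of Lemma 7.* Carry every wire of $G$ together with its negation, so that only AND, OR and copy gates are needed. Each of these takes two layers of NOR gates. Pad with copies until the depth $D\ge2$ is a power of two, and identify the output layer with the input layer.

This gives a network on $r$ nodes, in which node $i$ has a set of inputs $I(i)\not\ni i$. Its update rule is
$$u_i(h+1)=[\,u_j(h)=0\text{ for all }j\in I(i)\,].$$
If the input layer encodes $y$ at time 0, then it encodes $G^k(y)$ at time $kD$.

Let $Q$ be the least power of two above $2r^3+r^2$, and put $\sigma_i=Q+2r^2i+i^2\in[Q,2Q)$. The differences $\sigma_i-\sigma_j$ with $i\ne j$ are distinct. Indeed, equality of two of them forces both $i-j$ and $i^2-j^2$ to agree.

Let $P=8Q$, $n=12Q$ and $\theta=1$. The nonzero weights are
$$w_{P+\delta}=\begin{cases}1&\delta\in\{0,\sigma_1,\dots,\sigma_r\},\\-2&\delta=\sigma_i-\sigma_j\text{ with }j\in I(i),\\-(r+1)&2Q\le\delta<4Q.\end{cases}$$

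*Frame* $h$ consists of the times $hP+\rho$ with $0\le\rho<P$. It *encodes* $u$ if it has a marker 1 at $\rho=0$, has $u_i$ at $\rho=\sigma_i$, and is 0 at all other residues, which we call *blank*. Take the initial bits from frames $-2$ and $-1$, both encoding $u(0)$.

We show by induction on time that frame $h\ge0$ encodes $u(h+1)$. At time $hP+\rho$, the weight $w_{P+\delta}$ reads the time $(h-1)P+\rho-\delta$. There are three cases.

- **$\rho=0$.** The weight with $\delta=0$ reads a marker. All other nonzero weights read blanks, so the sum is 1.
- **$\rho=\sigma_k$.** The weight with $\delta=0$ reads $u_k(h)$. Among the $\delta=\sigma_i$, only $\delta=\sigma_k$ reads a non-blank, namely a marker. The weights $-(r+1)$ read blanks. For $\delta=\sigma_i-\sigma_j$, the offset $\sigma_k-\delta$ lies in $(0,3Q)$, and it is non-blank only if $i=k$, when it equals $\sigma_j$. So the sum is $1+u_k(h)-2\sum_{j\in I(k)}u_j(h)$. This is at least 1 exactly when $u_k(h+1)=1$.
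- **$\rho$ is blank.** A positive weight can read a 1 only if $\rho=\sigma_i+\sigma_j\in[2Q,4Q)$ for some $i,j$. In that case the weight with $\delta=\rho$ reads a marker and cancels all the positive weights. Either way, the sum is at most 0.

Take $T=PD2^\ell$. The last frame before time $T$ encodes $u(D2^\ell)$. The required lags are $P-\sigma_i$, for the input-layer nodes $i$ that carry the unnegated bits. ∎

## B Programming a station machine

*Proof of Lemma 10.* At linear cost, we may assume that $G$ consists of two-input NAND gates $1,\dots,s$ in topological order. We may also assume that every input feeds a gate and that every output is the value of a gate.

Call the gates and the outputs *consumers*, with output $k$ as consumer $s+k$. Give consumer $c$ the place value $D_c=4^{s+d-c}$. For an input or gate $\alpha$, let $W_\alpha$ be the sum of $D_c$ over all wires from $\alpha$ to a consumer $c$. We state thresholds for
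$$\tilde L=L+\sum_{g=1}^sW_g,$$
which differs from $L$ by a constant.

The stations are two for each gate $g$ in order, followed by four for each output $k$ in order. The bit of station $y_k$ is designated. The number $H$ is fixed below.

| station | weight | threshold in the 1-sweep |
|---|---|---|
| first for gate $g$ | $-2D_g-W_g$ | $2D_g$ |
| second for gate $g$ | $-D_g$ | $D_g$ |
| $O_k$ | $H$ | $D_{s+k}$ |
| $y_k$ | $W_{y_k}$ | $H$ |
| $U_k$ | $-W_{y_k}$ | $H+W_{y_k}$ |
| $O'_k$ | $-H-D_{s+k}$ | $H$ |

Let $A$ be $\sum_gW_g$ plus the sum of the absolute values that the weights would have with $H=0$. Put $H=2A+1$. In the 0-sweep, the threshold of each $y_k$ is $-A$. All other thresholds are low enough that their bits are always cleared.

*The 1-sweep.* We claim that on reaching the stations of consumer $c$,
$$\tilde L=\sum_{c'\ge c}\nu_{c'}D_{c'}.$$
Here $\nu_{c'}\in\{0,1,2\}$ counts the wires into $c'$ that carry a 1. Inputs have their old values, and a gate not yet visited counts as 1. The claim is true at the start. The terms with $c'>c$ always total less than $D_c$.

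At gate $g$, the first station fires exactly when $\nu_g=2$, that is, when the gate has value 0. It then removes both the term $2D_g$ and the gate's contribution to later consumers. The second station fires exactly when $\nu_g=1$, and removes the term $D_g$. So the claim is preserved.

At output $k$, if $G_k(y)=0$ then $\tilde L<D_{s+k}\le H$ and nothing fires. If $G_k(y)=1$, then $O_k$ fires and $y_k$ is set to 1. Since $W_{y_k}\ge4D_{s+k}$, station $U_k$ fires exactly when $y_k$ has just changed, and it cancels that change in $\tilde L$. Finally $O'_k$ fires and removes $H+D_{s+k}$. The claim is again preserved.

*The 0-sweep.* On reaching $y_k$, the bit $O_k$ has been cleared and the bit $O'_k$ still equals $G_k(y)$. For $j\ne k$, the bits $O_j$ and $O'_j$ are equal. Hence $\tilde L$ is within $A$ of $-H\,G_k(y)$, and $y_k$ is cleared exactly when $G_k(y)=0$. All undesignated bits end at 0. Each $y_k$ is only ever assigned the value $G_k(y)$, so it changes at most once. ∎
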